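\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
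\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning time-dependent Hamiltonians\\ over polynomially long times from snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a time-dependent $n$-qubit Hamiltonian $H(t)$ from a device that can be started and stopped, but not reversed or touched while it runs. Earlier rigorous algorithms for this setting require local interactions and are efficient for a constant duration $T$. We give algorithms whose cost is polynomial in $T$. The main one assumes only that the Pauli coefficients of $H(t)$ have $\ell_1$-norm at most $L$. The terms may be unknown and nonlocal, and may change abruptly. From $\Ot((LT)^3/\epsilon^2)$ Choi states of the evolution, taken at times about $1/L$ apart, it finds in polynomial time circuits that reproduce the evolution at those times with entanglement fidelity $1-\epsilon$. With a finer grid it recovers short-time averages of all coefficients, and for sparse Lipschitz Hamiltonians it recovers the structure at every instant. For bounded finite-range interactions on a lattice of fixed dimension, a second algorithm recovers all time-integrated coefficients from $\poly(T,1/\epsilon,\log n)$ Choi states. Finally, we prove a general composition theorem. If a class of unitaries is efficiently learnable in diamond distance by single-query experiments, then so is every polynomially long product of its members, given forward queries to the partial products. All three algorithms use a quantum computer to undo the part of the evolution that has already been learned.
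\end{abstract}

\section{Introduction}

A quantum computer, an annealer and a driven analog simulator are all described by a Hamiltonian that changes in time. Most of the rigorous theory of Hamiltonian learning concerns Hamiltonians that do not. For those, the assumptions have been weakened steadily. Bakshi, Liu, Moitra and Tang~\cite{BLMT24} removed the need to know which local terms are present. Zhao~\cite{Zha25} removed locality, showing that a bound on the number and size of the Pauli terms suffices. Later work reached the Heisenberg limit without time reversal~\cite{HMG25} and found optimal protocols without control~\cite{ZG26}.

Suppose now that the device executes an unknown schedule $H(t)$, $0\le t\le T$, with propagator $U(t)$. To learn $H(t)$ one would like to observe the short step $U(t+h)U(t)^\dagger$. This is easy given time reversal, or given the ability to replace the state of the device at time $t$. Without either, every probe passes through the whole earlier evolution before it meets $H(t)$. That evolution can be an arbitrary quantum computation, and learning such a computation from its endpoint is cryptographically hard~\cite{ZLK24}. Stilck Fran\c{c}a, M\"obus, Rouz\'e and Werner~\cite{SMRW25} solved the problem for local interactions and constant $T$, where the earlier evolution spreads information over a short distance only.

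For long times, the natural plan is to learn one step, undo it, and continue. The difficulty is that the earlier steps are undone imperfectly. A typical learning algorithm turns an error $e$ in its input into an error $Ce$ in its output, where $C$ is a constant or grows with the system size. After $J$ steps the resulting guarantee has deteriorated by a factor exponential in $J$.

We therefore ask: can a long evolution be learned in polynomial time merely by stopping it at intermediate times? We show that it can, and that no knowledge of its structure is needed.

\subsection{Main results}

For an $n$-qubit operator $A=\sum_P A_P P$, expanded in Pauli strings, write $|A|_1=\sum_P|A_P|$ and $|A|_\infty=\max_P|A_P|$. Let $\ket{\Omega}$ consist of $n$ Bell pairs and put $\kk{A}=(A\otimes\I)\ket{\Omega}$.

\begin{definition}
A \emph{chain} is a sequence of $n$-qubit unitaries $U_0=\I,U_1,\dots,U_J$. Its \emph{steps} are $G_j=U_jU_{j-1}^\dagger$, and its \emph{snapshots} are the Choi states $\kk{U_j}$. More generally, states $\rho_0=\ket{\Omega}\bra{\Omega},\rho_1,\dots,\rho_J$ are \emph{snapshots with total noise $\gamma$} if $\rho_j$ is within trace distance $\gamma_j$ of $(G_j\otimes\I)\rho_{j-1}(G_j\otimes\I)^\dagger$ and $\sum_j\gamma_j\le\gamma$.
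\end{definition}

To take a snapshot, one feeds halves of Bell pairs into the device, starts it, and stops it. Nothing is done during the run.

\begin{problem}\label{prob}
Given copies of the snapshots of an unknown chain, output for each $j$ a classical description of a circuit, possibly with ancillas, that approximates $U_j$.
\end{problem}

Our main theorem solves this problem whenever each step has polynomially bounded Pauli $\ell_1$-norm. The norms $|U_j|_1$ may be exponentially large.

\begin{theorem}[Learning from snapshots]\label{thm:main}
Let $\epsilon\in(0,1)$, and suppose that $|G_j|_1\le\Lambda$ for all $j$, with $\Lambda$ known. Given snapshots with total noise $\gamma\le1/10$, a quantum algorithm runs in time $\poly(n,J,\Lambda,1/\epsilon)$ and, with probability at least $2/3$, outputs for every $j$ a circuit whose entanglement fidelity with $U_j$ is at least $1-\epsilon-8\gamma$. For noiseless snapshots, $\Ot(J^3\Lambda^4/\epsilon^2)$ copies suffice, independently of $n$.
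\end{theorem}

A step may be any gate on $\Oh(\log n)$ qubits, a Pauli rotation of any weight, or a Toffoli gate with any number of controls. It may also be the evolution under $H(t)$ over an interval, in which case the Dyson series gives $|G_j|_1\le\exp\int|H(t)|_1\,dt$. This leads to our result on structure learning. Throughout, Hamiltonians are traceless and piecewise continuous in time.

\begin{corollary}[Time-dependent structure learning]\label{cor:ham}
Let $|H(t)|_1\le L$ on $[0,T]$, with $L,T\ge1$ known, and let $\epsilon\in(0,1)$. From noiseless snapshots of $U_j=U(jT/J)$, each of the following can be done with probability at least $2/3$.
\begin{enumerate}
\item[(a)] For $J=\lceil LT\rceil$, learn every $U_j$ to entanglement fidelity $1-\epsilon$, using $\Ot((LT)^3/\epsilon^2)$ copies and $\poly(n,L,T,1/\epsilon)$ time.
\item[(b)] For any $J\ge12L^2T/\epsilon$, estimate the average of every Pauli coefficient of $H(t)$ over each of the $J$ intervals to error $\epsilon$, in $\poly(n,J)$ time. All but polynomially many estimates are zero.
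\item[(c)] If each $H(t)$ has at most $m$ terms and each coefficient is $K$-Lipschitz, with $m,K$ known, find $\wh H(t)$ such that for all $t$, every term of $\wh H(t)$ is a term of $H(t)$ and $|\wh H(t)-H(t)|_1\le\epsilon/T$. The two propagators are then $\epsilon$-close in operator norm on $[0,T]$. Both $J$ and the running time are $\poly(n,m,K,L,T,1/\epsilon)$.
\end{enumerate}
\end{corollary}

On a lattice, $L$ grows with the volume, and so does the total noise. Our second algorithm addresses both points. It also works for a single trajectory of states, with no entangled input.

\begin{definition}\label{def:lattice}
Fix constants $D$ and $R$. A \emph{lattice evolution} has $n\ge2$ sites in $\mathbb{Z}^D$, each holding a qubit and possibly an idle partner qubit. It starts from a known state $\bigotimes_i\ket{\phi_i}$, with one factor per site, and obeys
\[
\dot\rho=-\ii\Big[\sum_a\lambda_a(t)E_a,\ \rho\Big]+\sum_k\mathcal{L}_{k,t}(\rho).
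\]
Here $E_a$ runs over the nonidentity Pauli strings of diameter at most $R$, and $|\lambda_a(t)|\le1$. Each $\mathcal{L}_{k,t}$ is an unknown Lindbladian acting within distance $R$ of site $k$, with diamond norm at most $\nu\le1$.
\end{definition}

\begin{theorem}[Lattice systems]\label{thm:lattice}
Let $T\ge1$ and $\epsilon\in(0,1)$. A quantum algorithm takes $\poly(T,1/\epsilon,\log n)$ copies of the states $\rho(t)$ of a lattice evolution, at times on a fixed grid, and runs in time $\poly(n,T,1/\epsilon)$. It outputs a piecewise constant $\wh H(t)=\sum_au_a(t)E_a$ with $|u_a|\le1$ and propagator $V(t)$. With probability at least $2/3$, the following hold for all $t\le T$.
\begin{enumerate}
\item[(a)] In the state $V(t)^\dagger\rho(t)V(t)$, every site $i$ has fidelity at least $1-\epsilon-\Oh(\nu T^{D+1})$ with $\ket{\phi_i}$.
\item[(b)] If $\nu=0$ and every $\ket{\phi_i}$ is a Bell pair, then $\big|\int_0^t(\lambda_a-u_a)\,ds\big|\le\epsilon$ for every $a$.
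\end{enumerate}
\end{theorem}

Our third result does not refer to the Pauli basis. It uses a stronger access model, in which the $U_j$ are black boxes that can be placed anywhere in a circuit. Thus the output of one run can be processed and fed into another run. Inverses, controlled queries and control during a run remain unavailable.

\begin{definition}
In a \emph{single-query experiment} on $G$, a learner gives a classical description of a circuit that prepares a state of the system and some ancillas, and receives that state with $G$ applied to the system. The learner may choose its experiments adaptively and may process their outputs jointly.
\end{definition}

\begin{theorem}[Composition theorem]\label{thm:comp}
For every $\alpha>0$ there is a constant $c_\alpha>0$ with the following property. Let $\eta=\min\{\epsilon/J,c_\alpha/J^2\}$. Suppose that a learner for a class $\mathcal{G}$ of unitaries uses $N$ single-query experiments and, with probability at least $1-1/(6J)$, outputs a circuit within diamond distance $\eta$ of its target. Then for any chain with steps in $\mathcal{G}$, all the $U_j$ can be learned to diamond distance $\epsilon$, with probability at least $2/3$, from an expected $\Oh((JN)^{1+\alpha})$ uncontrolled forward queries to $U_1,\dots,U_J$. The expected running time is polynomial in $n$, $J$ and the running time of the given learner.
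\end{theorem}

For example, Huang et al.~\cite{HLB24} learn any constant-depth circuit of unknown architecture to diamond distance $\eta$, with failure probability $\delta$, in polynomial time from $\Oh(n^2\log(n/\delta)/\eta^2)$ single-query experiments. Such a circuit can have exponentially large Pauli $\ell_1$-norm, so the following consequence of Theorem~\ref{thm:comp} is not covered by Theorem~\ref{thm:main}.

\begin{corollary}
A circuit of polynomial depth, with arbitrary two-qubit gates and unknown architecture, can be learned to inverse-polynomial diamond distance in expected polynomial time, given forward queries to its prefixes at checkpoints a constant number of layers apart.
\end{corollary}

\subsection{Related work}

Table~\ref{tab} compares the settings of the closest results. To our knowledge, no earlier algorithm learns general time-dependent Hamiltonians at cost polynomial in $T$ without acting on the system during the run, even when the terms are local and known.

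\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Terms & Time dependence & Duration & Action during a run\\
\midrule
\cite{Zha25,HMG25} & Sparse, unknown & None & --- & Gates\\
\cite{CCH26} & Local, generic & None & One random time & None\\
\cite{JFAP26} & Sparse, known & Yes & --- & Weak measurement\\
\cite{SMRW25} & Local & Known function space & Constant & None\\
\midrule
Corollary~\ref{cor:ham}(a,b) & Bounded $\ell_1$-norm, unknown & Arbitrary & Polynomial & None\\
Theorem~\ref{thm:lattice} & Finite range & Arbitrary & Polynomial & None\\
\bottomrule
\end{tabular}
\caption{Settings of some algorithms for learning from real-time evolution.}
\label{tab}
\end{table}

\textbf{Time-dependent Hamiltonians.} The protocol of~\cite{SMRW25} needs only product states and product measurements, and it also learns dissipative terms. Our algorithms instead run a deep circuit on each snapshot before measuring it. Jim\'enez-Rodr\'iguez et al.~\cite{JFAP26} monitor the system continuously and assume known terms. Undoing an unknown evolution with a trusted simulator was proposed by Wiebe et al.~\cite{WGFC14}.

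\textbf{Learning Pauli spectra.} A single unitary of small Pauli $\ell_1$-norm can be learned from its large coefficients~\cite{MO10,HH26}, and agnostic versions of process tomography are studied in~\cite{WLKD25}. Our one-step learner is a matrix analogue of the agnostic learner of Gopalan, Kalai and Klivans~\cite{GKK08}, who optimize over an $\ell_1$-ball of Fourier coefficients using sparse approximations of the gradient. We obtain those approximations by Bell sampling the pseudo-Choi state~\cite{CW23} of a block-encoded matrix. This subroutine is due to~\cite{Zha25}, which asked for further applications of it.

\textbf{Tracking by feedback.} The rule behind Theorem~\ref{thm:lattice} is a version of extremal aiming in differential games~\cite{KS88}, which Osipov and Kryazhimskii~\cite{OK95} used to reconstruct the inputs of classical dynamical systems. Similar rules appear in quantum Lyapunov control~\cite{MRGS22}. We apply it to a soft maximum of local errors.

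\textbf{Time reversal.} Forward queries cannot replace inverse queries in general~\cite{TW25}. For static sparse Hamiltonians, Shin, Lee and Oh~\cite{SLO26} improve an approximate inverse by learning its error. Our construction learns nothing about the error and assumes nothing about its form, but it succeeds only with some heralded probability. It realizes the Newton--Schulz iteration~\cite{Sch33} by routing black boxes between a data register and a dummy register, as is done in error filtration~\cite{LHP23}.

\subsection{Technical overview}

Each theorem rests on a different way to keep errors from compounding.

\subsubsection*{Competing with the true step}

Let $V_{j-1}$ be our model of $U_{j-1}$. Appending the true step $G_j$ to it would leave its overlap with the snapshot unchanged, however large the present error is. So we need a new factor that does as well as $G_j$ up to a small \emph{additive} loss. Searching for it among unitaries is a nonconvex problem. We relax to contractions of $\ell_1$-norm at most $\Lambda$. They form a convex set, the overlap is linear on it, and block-encoded contractions can be multiplied at additive cost. The convex program has $4^n$ variables, but each Frank--Wolfe iteration needs only the largest Pauli coefficient of a gradient, which Bell sampling finds.

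\subsubsection*{Steering against local errors}

On a lattice we follow the error at each site. Its rate of change is linear in $\lambda(t)-u(t)$, with slopes that can be measured on the current snapshot. Choosing each $u_a=\pm1$ according to a weighted slope makes the weighted rate nonpositive for every possible $\lambda(t)$. By the Lieb--Robinson bound, second-order effects are polynomial in $T$, and distant slopes can be measured simultaneously.

\subsubsection*{Sharpening a rough inverse}

If $V\approx U^{-1}$, then $2V-VUV$ has the squared error, and it contains no inverse of $U$. We implement this map with uncontrolled black boxes, even when $V$ is a noisy channel. A model of $U_{j-1}$ with small constant error therefore gives heralded access to $G_j$ with inverse-polynomial error. The errors of earlier steps then no longer affect the accuracy of later ones.

\subsection{Discussion}

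Two restrictions in our results cannot simply be dropped. Snapshots at spacing $h$ give $\Lambda=e^{Lh}$, so the running time stays polynomial up to $h=\Oh(\log n)/L$. A cost polynomial in $Lh$ would allow every circuit to be learned from its endpoint, which is impossible under lattice assumptions~\cite{ZLK24}. Also, a bound on $L$ alone does not permit learning in diamond distance. For $H=\pi(\ket{x}\bra{x}-2^{-n}\I)$ we have $|H|_1\le\pi$, and $U(1)$ is at diamond distance $1$ from $\I$. Yet every snapshot has overlap at least $1-2^{1-n}$ with $\ket{\Omega}$.

Several questions remain open.
\begin{enumerate}
\item What is the best dependence on $T$ for an efficient algorithm? We have not optimized any exponent.
\item Can the deep circuits before the measurements be avoided?
\item Which strongly dissipative evolutions can be learned from snapshots?
\end{enumerate}

\section{Background}

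\subsection{Notation and linear algebra}

Let $d=2^n$, $\ip{A}{B}=\tr(A^\dagger B)/d$ and $\|A\|_2=\ip{A}{A}^{1/2}$. The operator norm is $\|A\|$, and $A$ is a \emph{contraction} if $\|A\|\le1$. The map $A\mapsto\kk{A}$ preserves inner products, and the vectors $\kk{P}$ form the Bell basis. We use
\[
|A|_\infty\le\|A\|_2\le\|A\|\le|A|_1,\qquad |\ip{A}{B}|\le|A|_1|B|_\infty,\qquad |AB|_1\le|A|_1|B|_1,
\]
together with $(\I\otimes\overline V)\kk{A}=\kk{AV^\dagger}$. The entanglement fidelity between $U$ and a channel with Kraus operators $K_i$ is $\sum_i|\ip{K_i}{U}|^2$. Trace and diamond distances are half the corresponding norms. The symbol $\Ot$ hides polylogarithmic factors. We treat known gates and known local evolutions as exact, since their synthesis error can be made negligible at polynomial cost.

\subsection{Block encodings and shadows}

A circuit $\mathsf{C}$ \emph{block encodes} $V$ if $(\bra{0}\otimes\I)\mathsf{C}(\ket{0}\otimes\I)=V$, with no further normalization. Discarding its ancillas gives a channel with $V$ as a Kraus operator, whose entanglement fidelity with $U$ is at least $|\ip{V}{U}|^2$. Concatenating block encodings with separate ancillas multiplies the encoded matrices. If $A$ is given as a list of Pauli terms and $|A|_1\le\Lambda$, then a linear combination of unitaries block encodes $A/\Lambda$.

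\begin{proposition}[{\cite[Corollary 18]{GSLW19}}]\label{prop:qsvt}
Let $q$ be an odd real polynomial with $|q|\le1$ on $[-1,1]$. From $\Oh(\deg q)$ uses of a block encoding of $\sum_i\sigma_i\ket{u_i}\bra{v_i}$ (a singular value decomposition) and of its inverse, one can efficiently construct a block encoding of $\sum_iq(\sigma_i)\ket{u_i}\bra{v_i}$.
\end{proposition}

\begin{proposition}[\cite{HKP20}]\label{prop:shadows}
The fidelities of an unknown state with $M$ given stabilizer states can all be estimated to error $\xi$, with failure probability $\delta$, from $\Oh(\log(M/\delta)/\xi^2)$ copies and in polynomial time.
\end{proposition}

\section{Learning one step with additive loss}

\subsection{Estimating Pauli spectra}

We first adapt the sampling procedure of~\cite{Zha25}. A \emph{flagged copy} of $W$, where $\|W\|_2\le1$, is a pure state $\ket{0}\kk{W}+\ket{\perp}$ in which the flag register of $\ket{\perp}$ is orthogonal to $\ket{0}$.

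\begin{lemma}\label{lem:spectrum}
Let $\theta,\delta\in(0,1)$. Each of the following tasks can be done in polynomial time with failure probability $\delta$. The output $\wh W$ is a list of Pauli terms.
\begin{enumerate}
\item[(a)] Given a circuit that block encodes $W$, find $\wh W$ with $|\wh W-W|_\infty\le\theta$.
\item[(b)] Given a number $\mu$ with $\theta\le\mu\le|W|_\infty$ and $\Oh((\mu\theta)^{-2}\log\frac{2}{\theta\delta})$ flagged copies of $W$, find $\wh W$ with $|\wh W-e^{\ii\varphi}W|_\infty\le\theta$ for some real $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), applying the circuit to $\ket{0}\ket{\Omega}$ gives a flagged copy. In both cases, measure the flag and measure the rest in the Bell basis. The outcome $(0,P)$ has probability $|W_P|^2$. At most $\theta^{-2}$ strings have $|W_P|\ge\theta$. So, except with probability $\delta/2$, all of them belong to the set $S$ of strings seen in $\lceil\theta^{-2}\log(2/\theta^2\delta)\rceil$ trials. We put $\wh W_P=0$ for $P\notin S$. In (a), Hadamard tests estimate $W_P$ for $P\in S$, which finishes that case.

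In (b), let $w=|W|_\infty$ and $s_{PQ}=W_P\overline{W_Q}$. Each $s_{PQ}$ is a fixed linear combination of fidelities with the stabilizer states $\ket{0}\kk{P}$ and $\ket{0}(\kk{P}+\ii^k\kk{Q})/\sqrt2$. By Proposition~\ref{prop:shadows} we obtain estimates $\wh s_{PQ}$ for all $P,Q\in S$ with error $\xi=\mu\theta/8\le w^2/8$. Choose $Q$ to maximize $s=\wh s_{QQ}$. Since $S$ contains a largest coefficient, $s\ge7w^2/8$. Set $\wh W_P=\wh s_{PQ}/\sqrt{s}$ and $e^{\ii\varphi}=\overline{W_Q}/|W_Q|$. Then, for $P\in S$,
\[
|\wh W_P-e^{\ii\varphi}W_P|\le\frac{\xi}{\sqrt s}+|W_P|\,\Big|\frac{|W_Q|}{\sqrt s}-1\Big|\le\frac{\xi}{\sqrt s}+\frac{w\xi}{s}\le\frac{3\xi}{w}\le\theta.\qedhere
\]
\end{proof}

\subsection{Optimizing over contractions}

Let $\Pi(A)$ be obtained from $A$ by replacing each singular value $\sigma$ by $\min\{\sigma,1\}$. This is the contraction nearest to $A$ in $\|\cdot\|_2$.

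\begin{lemma}\label{lem:clip}
Given $A$ as a list of Pauli terms with $|A|_1\le\Lambda$, and $\xi\in(0,1)$, one can block encode a matrix within operator-norm distance $\xi$ of $\Pi(A)$. The cost is polynomial in $n$, $\Lambda$, $1/\xi$ and the length of the list.
\end{lemma}

\begin{proof}
The function $x\mapsto\max\{-1,\min\{1,\Lambda x\}\}$ is odd and $\Lambda$-Lipschitz. By Jackson's theorem, an odd polynomial of degree $\Oh(\Lambda/\xi)$ approximates it to error $\xi/2$ on $[-1,1]$. Divide the polynomial by $1+\xi/2$ and apply Proposition~\ref{prop:qsvt} to $A/\Lambda$.
\end{proof}

The next statement is the core of Theorem~\ref{thm:main}. Its loss is additive and does not depend on how far $W$ is from $G$.

\begin{proposition}\label{prop:step}
Let $\Lambda\ge1$ and $\eta\in(0,1)$. Suppose that $\|W\|_2\le1$, and that we are given a list of Pauli terms $\wh W$ with $|\wh W-W|_\infty\le\eta/\Lambda$. With failure probability $\delta$, and in time polynomial in $n,\Lambda,1/\eta,\log(1/\delta)$ and the length of the list, a quantum algorithm finds a block encoding of a contraction $B$ such that
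\[
\re\ip{B}{W}\ge|\ip{G}{W}|-8\eta\qquad\text{for every contraction $G$ with $|G|_1\le\Lambda$.}
\]
The block encoding has size $\poly(n,\Lambda,1/\eta)$.
\end{proposition}

\begin{proof}
The set of competitors $G$ is closed under multiplication by phases, so it suffices to compete with $\re\ip{G}{W}$. Let $\Delta(A)=\|A-\Pi(A)\|_2$ and
\[
F(A)=\re\ip{A}{\wh W}-\frac{\Delta(A)^2}{4\eta},\qquad \nabla F(A)=\wh W-\frac{A-\Pi(A)}{2\eta}.
\]
The squared distance to a closed convex set is convex, with gradient $2(A-\Pi(A))$. Moreover, $\Delta(A+X)\le\|A+X-\Pi(A)\|_2$. Hence, for all $A$ and $X$,
\begin{equation}\label{eq:smooth}
-\frac{\|X\|_2^2}{4\eta}\le F(A+X)-F(A)-\re\ip{X}{\nabla F(A)}\le0.
\end{equation}

We run the Frank--Wolfe method~\cite{FW56} from $A=0$, with step size $s=\eta^2/\Lambda^2$. In each iteration, apply Lemmas~\ref{lem:clip} and~\ref{lem:spectrum}(a), each with accuracy $\eta^2/\Lambda$, to estimate the coefficients of $\Pi(A)$. This gives a list $M$ with $|M-\nabla F(A)|_\infty\le\eta/\Lambda$. Let $P$ maximize $|M_P|$, put $S=\Lambda(M_P/|M_P|)P$ (or $S=0$ if $M=0$), and update
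\[
A\leftarrow A+s(S-A).
\]
The update preserves $|A|_1\le\Lambda$ and adds at most one term.

Fix a competitor $G$. Since $\re\ip{S}{M}=\Lambda|M|_\infty\ge\re\ip{G}{M}$, the upper bound in~\eqref{eq:smooth} gives
\[
\re\ip{S-A}{\nabla F(A)}\ge\re\ip{G-A}{\nabla F(A)}-2\eta\ge F(G)-F(A)-2\eta.
\]
We have $\|S-A\|_2\le2\Lambda$. So by the lower bound in~\eqref{eq:smooth}, an iteration takes the gap $z=F(G)-F(A)$ to a value
\[
z'\le z-s(z-2\eta)+s^2\Lambda^2/\eta=(1-s)z+3s\eta.
\]
Initially $z=\re\ip{G}{\wh W}\le2\Lambda$. After $\lceil s^{-1}\log(2\Lambda/\eta)\rceil$ iterations, $z\le4\eta$. We divide the failure probability evenly among these iterations.

Output the block encoding of a matrix $B$ with $\|B-\Pi(A)\|\le\eta$ given by Lemma~\ref{lem:clip}. Using $\Delta\le\eta+\Delta^2/(4\eta)$,
\[
\re\ip{B}{W}\ge\re\ip{A}{W}-\Delta(A)-\eta\ge F(A)-3\eta\ge F(G)-7\eta\ge\re\ip{G}{W}-8\eta.\qedhere
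\]
\end{proof}

\section{Learning from snapshots}

\subsection{Reduction to pure states}

\begin{lemma}\label{lem:noise}
Let $\rho_j$ be snapshots with total noise $\gamma\le1/10$. Their top unit eigenvectors $\kk{X_j}$ can be chosen so that $X_0=\I$ and
\begin{equation}\label{eq:drift}
\|X_j-G_jX_{j-1}\|_2\le2\gamma_j,\qquad\text{and hence}\qquad\|X_j-U_j\|_2\le2\gamma.
\end{equation}
A state within trace distance $\xi$ of $\kk{X_j}$ can be prepared from copies of $\rho_j$ in expected time $\poly(n,1/\xi)$.
\end{lemma}

\begin{proof}
Each $\rho_j$ is within trace distance $\gamma$ of the pure state $\kk{U_j}$, so its top eigenvalue $p_j$ is at least $0.9$. Put $\sigma=(G_j\otimes\I)\rho_{j-1}(G_j\otimes\I)^\dagger$, and let $Q$ project onto the complement of its top eigenvector $\kk{G_jX_{j-1}}$. Then
\[
(p_j-\sigma)Q\kk{X_j}=Q(\rho_j-\sigma)\kk{X_j}.
\]
On the range of $Q$ we have $p_j-\sigma\ge0.8$. Also $\|\rho_j-\sigma\|\le\gamma_j$, because the difference is traceless. Thus $\|Q\kk{X_j}\|\le1.25\gamma_j$. For a suitable phase of $X_j$, the two eigenvectors are at distance at most $1.25\sqrt2\,\gamma_j\le2\gamma_j$.

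For the preparation we use recursive swap tests, as in~\cite{CFL25}. Suppose that a state $\omega$ has top eigenvalue $1-x\ge0.9$. The swap test on two copies passes with probability at least $0.9$ and leaves each register in the state $(\omega+\omega^2)/(1+\tr\omega^2)$. This state has the same top eigenvector, and its other eigenvalues sum to at most $(x+x^2)/1.81\le0.61x$. So $\Oh(\log(1/\xi))$ levels suffice, and each multiplies the expected cost by a constant.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Learning a chain from its snapshots.}\label{alg}
\KwIn{$\Lambda$, $\epsilon$, and copies of $\kk{X_1},\dots,\kk{X_J}$. Without noise, $X_j=U_j$.}
$V_0\gets\I$ and $\eta\gets\epsilon/(16J)$\;
\For{$j=1,\dots,J$}{
Apply the complex conjugate of the circuit for $V_{j-1}$ to the second half of $\kk{X_j}$, obtaining flagged copies of $W_j=X_jV_{j-1}^\dagger$\;
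Compute $\wh W_j$ by Lemma~\ref{lem:spectrum}(b), with $\theta=\eta/\Lambda$ and $\mu=1/(4\Lambda)$\;
Compute $B_j$ from $\wh W_j$ by Proposition~\ref{prop:step}\;
$V_j\gets B_jV_{j-1}$\;
}
\Return{the block encodings of $V_1,\dots,V_J$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\Lambda\ge\|G_j\|=1$. Run Algorithm~\ref{alg} with failure probability $1/(20J)$ in each subroutine, and condition on success. Let $f_j=|\ip{V_j}{X_j}|$, so that $f_0=1$. We show by induction that
\begin{equation}\label{eq:additive}
f_j\ge f_{j-1}-2\gamma_j-8\eta.
\end{equation}
For every $A$ we have $\ip{A}{W_j}=\ip{AV_{j-1}}{X_j}$. Since $G_j$ is unitary and $V_{j-1}$ is a contraction,~\eqref{eq:drift} gives
\[
|\ip{G_j}{W_j}|\ge|\ip{G_jV_{j-1}}{G_jX_{j-1}}|-2\gamma_j=f_{j-1}-2\gamma_j.
\]
By the induction hypothesis this is at least $1-2\gamma-\epsilon/2\ge1/4$. Hence $|W_j|_\infty\ge1/(4\Lambda)$, and Lemma~\ref{lem:spectrum}(b) applies. It returns an approximation of $e^{\ii\varphi}W_j$ for some $\varphi$. Proposition~\ref{prop:step}, applied to that matrix with the competitor $G_j$, gives
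\[
f_j=|\ip{B_j}{W_j}|\ge|\ip{G_j}{W_j}|-8\eta,
\]
which proves~\eqref{eq:additive}. Summing and using~\eqref{eq:drift} again, we get $|\ip{V_j}{U_j}|\ge1-4\gamma-\epsilon/2$. The entanglement fidelity is at least the square of this number, and so is at least $1-8\gamma-\epsilon$.

The circuit for $V_j$ concatenates $j$ circuits of size $\poly(n,\Lambda,J/\epsilon)$, so the running time is polynomial. Each round uses $\Ot((\mu\theta)^{-2})=\Ot(J^2\Lambda^4/\epsilon^2)$ copies of $\kk{X_j}$. In the noisy case, we prepare these by Lemma~\ref{lem:noise} so that their errors sum to at most $1/10$, and abort if this takes more than ten times its expected time. The total failure probability is at most $3/10$.
\end{proof}

\subsection{Structure learning}

The accuracy in Theorem~\ref{thm:main} can be chosen independently of the spacing of the snapshots. This allows us to read the Hamiltonian from the lists $\wh W_j$.

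\begin{proof}[Proof of Corollary~\ref{cor:ham}]
Let $h=T/J$. In all three parts $Lh\le1$, so we may take $\Lambda=e$. Part (a) is then Theorem~\ref{thm:main}.

For (b), let $H_j$ be the average of $H(t)$ over the $j$th interval. By the Dyson series,
\[
|G_j-(\I-\ii hH_j)|_1\le e^{Lh}-1-Lh\le(Lh)^2.
\]
Run Algorithm~\ref{alg} with accuracy $\epsilon_0=(Lh)^4\ge J^{-4}$. We have $W_j=G_jZ$, where $Z=U_{j-1}V_{j-1}^\dagger$ is a contraction with $|\ip{\I}{Z}|=f_{j-1}\ge1-\epsilon_0/2$. So $Z$ is within $\sqrt{\epsilon_0}$ of a phase times $\I$ in the norm $\|\cdot\|_2$. Since $\theta\le\epsilon_0$, there is a real $\varphi$ with
\[
|\wh W_j-e^{\ii\varphi}(\I-\ii hH_j)|_\infty\le\beta:=3(Lh)^2\le1/2.
\]
For $P\ne\I$, estimate $(H_j)_P$ by $-\im\big((\wh W_j)_P/(\wh W_j)_{\I}\big)/h$. As $H_j$ is traceless and $h|H_j|_\infty\le1$, the error is at most $2\beta/((1-\beta)h)\le12L^2h\le\epsilon$.

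For (c), let $\xi=\epsilon/(2mT)$. Apply (b) with accuracy $\xi/2$ and with $J$ large enough that $Kh\le\xi/2$. At every time in the $j$th interval, every estimate is then within $\xi$ of the true coefficient. Delete the estimates of magnitude at most $\xi$, and let the others define $\wh H(t)$ on this interval. Each surviving term is present in $H(t)$, and each of the at most $m$ terms of $H(t)$ has error at most $2\xi$. Thus $|\wh H(t)-H(t)|_1\le\epsilon/T$. By Duhamel's formula, the propagators differ by at most $\int_0^T\|\wh H-H\|\,dt\le\epsilon$.
\end{proof}

\section{Learning lattice evolutions}

In this section, implied constants depend only on $D$ and $R$. We use the Lieb--Robinson bound in the following standard form.

\begin{proposition}[\cite{LR72,NSY19}]\label{prop:lr}
There are constants $C,v,\kappa>0$ with the following property. Let $V(t)$ be generated by $\sum_au_a(t)E_a$ with $|u_a|\le1$, and let $O$ be a contraction supported within distance $R$ of site $i$. For every $\ell\ge R$, each of $V(t)OV(t)^\dagger$ and $V(t)^\dagger OV(t)$ is within $Ce^{\kappa(vt-\ell)}$, in operator norm, of a contraction supported within distance $\ell$ of $i$.
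\end{proposition}

\subsection{Local errors and their slopes}

For any such $V(t)$, define
\[
Q_i(t)=V(t)\big(\I-\ket{\phi_i}\bra{\phi_i}\big)V(t)^\dagger,\qquad e_i(t)=\tr\big(\rho(t)Q_i(t)\big),\qquad g_{ia}(t)=\ii\tr\big(\rho(t)[E_a,Q_i(t)]\big).
\]
Thus $e_i$ is the infidelity in Theorem~\ref{thm:lattice}(a), and $e_i(0)=0$.

\begin{lemma}\label{lem:slopes}
There is a number $\Gamma=\Oh(T^D)$, $\Gamma\ge1$, such that for all $i$ and almost all $t\le T$,
\[
\Big|\dot e_i-\sum_a(\lambda_a-u_a)g_{ia}\Big|\le\nu\Gamma,\qquad\sum_a|g_{ia}|\le\Gamma,\qquad\sum_a|\dot g_{ia}|\le3\Gamma^2.
\]
In particular, $|\dot e_i|\le3\Gamma$.
\end{lemma}

\begin{proof}
Put $\ell_0=\lceil vT+R\rceil$. Taking differences of successive approximations in Proposition~\ref{prop:lr} gives
\begin{equation}\label{eq:shells}
Q_i(t)=\sum_{\ell\ge\ell_0}Q_{i,\ell},\qquad\|Q_{i,\ell}\|=\Oh(e^{-\kappa(\ell-\ell_0)}),
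\end{equation}
where $Q_{i,\ell}$ is supported within distance $\ell$ of $i$. Call the maps $[E_a,\cdot\,]$ and, if $\nu>0$, $\mathcal{L}_{k,t}^\dagger/\nu$ \emph{local maps}. Each has norm at most $2$, annihilates operators supported away from it, and enlarges supports by at most $2R$. Only $\Oh(\ell^D)$ local maps, and $\Oh(\ell^{2D})$ compositions of two local maps, fail to annihilate $Q_{i,\ell}$. So for a suitable $\Gamma=\Oh(T^D)$,
\[
\sum_{\mathcal{M}}\|\mathcal{M}(Q_i(t))\|\le\Gamma,\qquad\sum_{\mathcal{M},\mathcal{M}'}\|\mathcal{M}'\mathcal{M}(Q_i(t))\|\le\Gamma^2,
\]
where the sums run over local maps. Since $\dot Q_i=-\ii\sum_au_a[E_a,Q_i]$, we have
\[
\dot e_i=\sum_a(\lambda_a-u_a)g_{ia}+\sum_k\tr\big(\rho\,\mathcal{L}_{k,t}^\dagger(Q_i)\big).
\]
This proves the first two bounds. The derivative $\dot g_{ia}$ has three parts, coming from the Hamiltonian, the dissipation and $\dot Q_i$. After summing absolute values over $a$, each part is at most $\Gamma^2$.
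\end{proof}

\begin{lemma}\label{lem:measure}
Given $V(t)$ and $\poly(T,1/\xi)\log(n/\delta)$ copies of $\rho(t)$, one can compute in polynomial time, with failure probability $\delta$, estimates that satisfy $|\wh e_i-e_i(t)|\le\xi$ and $\sum_a|\wh g_{ia}-g_{ia}(t)|\le\xi$ for every $i$.
\end{lemma}

\begin{proof}
Applying $V(t)^\dagger$ and measuring each site measures all the $Q_i(t)$ at once. This gives the $\wh e_i$. For the slopes, put $R_{a,\pm}=(\I\mp\ii E_a)/\sqrt2$. Expanding shows that
\begin{equation}\label{eq:shift}
g_{ia}=\tr\big(Q_iR_{a,+}\rho R_{a,+}^\dagger\big)-\tr\big(Q_iR_{a,-}\rho R_{a,-}^\dagger\big).
\end{equation}
By~\eqref{eq:shells}, we can choose $\ell_1=\Oh(T+\log(1/\xi))$ so that $\zeta=\sum_{\ell>\ell_1}\ell^D\|Q_{i,\ell}\|$ is at most a sufficiently small constant times $\xi$, for every $i$. Call $a$ \emph{near} $i$ if $E_a$ meets the ball of radius $\ell_1$ about $i$. For other $a$, set $\wh g_{ia}=0$. This contributes $\Oh(\zeta)$ to the total error at $i$.

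Partition the strings $E_a$ into $\Oh(\ell_1^D)$ classes, so that the supports within a class are more than $2\ell_1$ apart. For each class and each sign, apply all its rotations $R_{a,\pm}$ to $\rho(t)$ and measure all the $Q_i(t)$. If $a$ is near $i$, the other rotations in its class commute with $R_{a,\pm}$ and with $\sum_{\ell\le\ell_1}Q_{i,\ell}$. They therefore change~\eqref{eq:shift} by $\Oh(\sum_{\ell>\ell_1}\|Q_{i,\ell}\|)$. Over the $\Oh(\ell_1^D)$ strings near $i$, these biases sum to $\Oh(\zeta)$. By Hoeffding's inequality and a union bound, $\Oh(\ell_1^{2D}\xi^{-2}\log(n/\delta))$ copies for each class and sign make the statistical errors sum to at most $\xi/2$ for every $i$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(a)]
Let $\beta=2\log(n)/\epsilon\ge1$, $J=\lceil48\beta\Gamma^2T^2/\epsilon\rceil$ and $h=T/J$. For $x\in\mathbb{R}^n$, define the probability vector $p_i(x)=e^{\beta x_i}/\sum_ke^{\beta x_k}$. Differentiating shows that $\sum_i|p_i(x)-p_i(y)|\le2\beta\max_i|x_i-y_i|$.

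Suppose that $\wh H$ has been defined up to time $jh$. Apply Lemma~\ref{lem:measure} at that time, with $\xi=\Gamma h$ and $\delta=1/(3J)$. On the next interval of length $h$, set
\[
u_a=\sgn\Big(\sum_ip_i(\wh e)\,\wh g_{ia}\Big).
\]
Since $|\lambda_a(t)|\le1$, throughout this interval
\begin{equation}\label{eq:aim}
\sum_a(\lambda_a(t)-u_a)\sum_ip_i(\wh e)\,\wh g_{ia}\le0.
\end{equation}
By Lemma~\ref{lem:slopes}, throughout the interval we also have $|e_i(t)-\wh e_i|\le4\Gamma h$ and $\sum_a|g_{ia}(t)-\wh g_{ia}|\le4\Gamma^2h$.

Consider the potential $\Phi(t)=\beta^{-1}\log\sum_i\exp(\beta e_i(t))$. It satisfies $\Phi(0)=\epsilon/2$, $\Phi\ge\max_ie_i$, and
\[
\dot\Phi=\sum_ip_i(e)\,\dot e_i\le\sum_a(\lambda_a-u_a)\sum_ip_i(e)\,g_{ia}+\nu\Gamma.
\]
Replacing $p(e)$ by $p(\wh e)$ changes the double sum by at most $2\beta\cdot4\Gamma h\cdot2\Gamma$. Replacing $g$ by $\wh g$ then changes it by at most $8\Gamma^2h$. So~\eqref{eq:aim} gives
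\[
\dot\Phi\le24\beta\Gamma^2h+\nu\Gamma\le\frac{\epsilon}{2T}+\nu\Gamma.
\]
Integrating yields $\max_ie_i(t)\le\epsilon+\nu\Gamma T$. Both $J$ and $1/\xi$ are $\poly(T,1/\epsilon,\log n)$, which gives the stated costs.
\end{proof}

\subsection{Parameter estimation}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(b)]
Run the same algorithm with an accuracy $\epsilon_0\le\epsilon$ to be chosen below. Let $U(t)$ be the true propagator and $W=V(t)^\dagger U(t)$. For Bell-pair inputs, $e_i$ is the sum of $|W_P|^2$ over the strings $P$ that act nontrivially on site $i$.

Let $O$ be a Pauli string of diameter at most $R$. By Proposition~\ref{prop:lr}, $V^\dagger OV$ is within $\epsilon_0$ of a contraction supported on a set of $b=\Oh((T+\log(1/\epsilon_0))^D)$ sites. The part of $W$ that acts nontrivially on this set has $\|\cdot\|_2$-norm at most $\sqrt{b\epsilon_0}$. Therefore, at all times,
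\begin{equation}\label{eq:heis}
\|U^\dagger OU-V^\dagger OV\|_2=\|[W,V^\dagger OV]\|_2\le\omega:=2\sqrt{b\epsilon_0}+2\epsilon_0.
\end{equation}

Fix $a$, and choose a single-qubit Pauli operator $P$ that anticommutes with $E_a$. Only $\Oh(1)$ strings $E_c$ fail to commute with $P$, and each $U^\dagger[E_c,P]U$ has time derivative of norm $\Oh(1)$. So on an interval $[s,s+w]$ with $w\le1$,
\[
U^\dagger PU\Big|_s^{s+w}=\ii\sum_c\Big(\int_s^{s+w}\lambda_c\Big)\,U(s)^\dagger[E_c,P]U(s)+\Oh(w^2).
\]
The same identity holds with $V$ and $u_c$. Subtract the two, and apply~\eqref{eq:heis} to $P$ and to the commutators. This gives
\[
\Big\|\sum_c\Big(\int_s^{s+w}(\lambda_c-u_c)\Big)[E_c,P]\Big\|_2=\Oh(w^2+\omega).
\]
The nonzero commutators $[E_c,P]=2E_cP$ are mutually orthogonal. Hence $\int_s^{s+w}(\lambda_a-u_a)=\Oh(w^2+\omega)$. Dividing $[0,t]$ into $\Oh(T/\sqrt\omega)$ intervals of length at most $\sqrt\omega$ gives $\int_0^t(\lambda_a-u_a)=\Oh(T\sqrt\omega)$. This is at most $\epsilon$ for a suitable $\epsilon_0=1/\poly(T,1/\epsilon)$.
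\end{proof}

\section{Composing learners without time reversal}

In this section a circuit is viewed as a linear map from the system $\mathcal{S}$ to $\mathcal{S}\otimes\mathcal{A}$, where the register $\mathcal{A}$ is eventually discarded. An ordinary circuit is an isometry. We say that it \emph{implements $G$ to error $\xi$} if it is within $\xi$, in operator norm, of $G\otimes\ket{g}$ for some unit vector $\ket{g}$. These errors add under composition. A \emph{heralded} circuit also contains measurements whose outcomes are postselected. It is a linear map $\mathsf{V}$ that succeeds on the input $\psi$ with probability $\|\mathsf{V}\psi\|^2$.

\subsection{Inverting a hypothesis}

The given learner may output a circuit that leaves garbage in its ancillas. This does not prevent us from inverting it.

\begin{lemma}\label{lem:invert}
From a circuit whose channel is within diamond distance $\eta<1/4$ of a unitary $G$, one obtains a circuit of twice the size that implements $G^\dagger$ to error $8\sqrt\eta$.
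\end{lemma}

\begin{proof}
Let $C$ be the isometry of the circuit, and let $C'=(G^\dagger\otimes\I)C$. Fix a unit vector $\phi$ and put $g_0=(\bra{\phi}\otimes\I)C'\phi$. For a unit vector $\psi$, apply $C'$ to $\chi=(\ket{0}\phi+\ket{1}\psi)/\sqrt2$. The reduced output has fidelity at least $1-\eta$ with $\chi$, so $\|C'\chi-\chi\otimes g'\|^2\le\eta$ for some vector $g'$. Thus $x=\|C'\phi-\phi\otimes g'\|$ and $y=\|C'\psi-\psi\otimes g'\|$ satisfy $x^2+y^2\le2\eta$. Since $\|g_0-g'\|\le x$, we get $\|C'\psi-\psi\otimes g_0\|\le x+y\le2\sqrt\eta$. With $g=g_0/\|g_0\|$, the circuit therefore implements $G$ to error $4\sqrt\eta$.

To invert it, run $C$ on a spare register in the state $\ket{0}$. The result is within $4\sqrt\eta$ of $G\ket{0}\otimes g$. Then run the gates of the circuit backwards on the input $\psi$ and the register $\mathcal{A}$ just produced. The vector $\psi\otimes g$ is within $4\sqrt\eta$ of $CG^\dagger\psi$, which the reversed gates map to $G^\dagger\psi\otimes\ket{0}$.
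\end{proof}

\subsection{A black-box Newton iteration}

Fix a unitary $U$. For a heralded circuit $\mathsf{V}=\sum_iV_i\otimes\ket{i}$, write
\[
UV_i=\tau_i\I+F_i,\qquad\tau_i=\tr(UV_i)/d,\qquad\tau=\sum_i\tau_i\ket{i},\qquad\mathsf{F}=\sum_iF_i\otimes\ket{i}.
\]
We call $\|\tau\|$ the \emph{amplitude} of $\mathsf{V}$ and $r=\|\mathsf{F}\|/\|\tau\|$ its \emph{relative error} as an inverse of $U$. For any map $\mathsf{K}=\sum_iK_i\otimes\ket{i}$, the vector of normalized traces equals $(\bra{\Omega}\otimes\I)(\mathsf{K}\otimes\I)\ket{\Omega}$, and so
\begin{equation}\label{eq:trace}
\Big\|\sum_i\frac{\tr K_i}{d}\ket{i}\Big\|\le\|\mathsf{K}\|.
\end{equation}

\begin{lemma}\label{lem:newton}
If $r\le1/2$, then two uses of $\mathsf{V}$ and one of $U$, all uncontrolled, and $\Oh(n)$ further gates give a heralded circuit with relative error at most $3r^2$ and amplitude at least $\|\tau\|^2/4$.
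\end{lemma}

\begin{proof}
Add a dummy register $\mathcal{S}'$ that is half of a state $\ket{\Omega}$, and a control in the state $(\ket{1}+\ket{2}+\ket{3})/\sqrt3$. Apply $\mathsf{V}$, $U$ and $\mathsf{V}$ in this order, with a fresh register $\mathcal{A}$ for each use of $\mathsf{V}$. Controlled swaps before and after each box determine whether it acts on $\mathcal{S}$ or on $\mathcal{S}'$. In the branches $1$, $2$ and $3$, the three boxes act on
\[
(\mathcal{S},\mathcal{S}',\mathcal{S}'),\qquad(\mathcal{S}',\mathcal{S}',\mathcal{S}),\qquad(\mathcal{S},\mathcal{S},\mathcal{S}),
\]
respectively. Finally, postselect the dummy pair on $\ket{\Omega}$ and the control on $(\ket{1}+\ket{2}-\ket{3})/\sqrt3$. An operator applied to the dummy register contributes its normalized trace. Since $\tr(V_kU)=\tr(UV_k)$, the new circuit has components
\[
V'_{ik}=\tfrac13\big(\tau_kV_i+\tau_iV_k-V_kUV_i\big),\qquad\text{so that}\qquad UV'_{ik}=\tfrac13\big(\tau_i\tau_k\I-F_kF_i\big).
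\]
The map $\sum_{i,k}F_kF_i\otimes\ket{i,k}$ is a composition of two copies of $\mathsf{F}$, and has norm at most $r^2\|\tau\|^2$. By~\eqref{eq:trace},
\[
\|\tau'\|\ge\tfrac13(1-r^2)\|\tau\|^2\ge\tfrac14\|\tau\|^2,\qquad\|\mathsf{F}'\|\le\tfrac23r^2\|\tau\|^2.
\]
The new relative error is at most $8r^2/3$.
\end{proof}

\subsection{Analysis of the composed learner}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Put $b=72\sqrt{c_\alpha}$, where $c_\alpha$ is small enough that $b\le1/2$. We learn the steps in order. Suppose that $G_1,\dots,G_{j-1}$ have been learned to diamond distance $\eta$. Composing their inverses from Lemma~\ref{lem:invert} gives a circuit $\mathsf{V}$ that implements $U_{j-1}^\dagger$ to error $8J\sqrt\eta\le b/9$. By~\eqref{eq:trace}, as an inverse of $U_{j-1}$ it has amplitude at least $1-b/9\ge4/5$ and relative error at most $(2b/9)/(4/5)\le b/3$.

Apply Lemma~\ref{lem:newton} recursively $k$ times, and put $M=2^k$. By induction, the resulting heralded circuit $\mathsf{V}^{(k)}$ uses $\mathsf{V}$ exactly $M$ times and $U_{j-1}$ exactly $M-1$ times, and it satisfies
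\[
3r_k\le b^M,\qquad\|\tau^{(k)}\|\ge4\cdot5^{-M}.
\]
Choose the least $k$ with $b^M\le1/(2JN)$. Then $r_k\le1/(6JN)$ and $M\le1+2\log(2JN)/\log(1/b)$.

Now run the given learner. Whenever it requests an experiment with input $\psi$, which we may take to be pure, prepare $\psi$ and apply $\mathsf{V}^{(k)}$, repeating both until the herald reports success. Then apply $U_j$. Since $U_j=G_jU_{j-1}$, the unnormalized output is
\[
G_j\big(\psi\otimes\tau^{(k)}+\mathsf{F}^{(k)}\psi\big).
\]
The sine of its angle with $G_j\psi\otimes\tau^{(k)}$ is at most $r_k$. So, after the ancillas of $\mathsf{V}^{(k)}$ are discarded, the learner receives a state within trace distance $r_k$ of $G_j\psi$. Failed attempts do not touch the learner's memory. Replacing the $N$ simulated experiments by exact ones, one at a time, shows that the learner fails with probability at most $1/(6J)+Nr_k\le1/(3J)$.

With probability at least $2/3$, all $J$ steps are therefore learned to diamond distance $\eta$. The composition of the first $j$ hypotheses is then within diamond distance $j\eta\le\epsilon$ of $U_j$.

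It remains to bound the cost. As long as the earlier steps have been learned correctly, an attempt succeeds with probability at least $(1-r_k)^2\|\tau^{(k)}\|^2\ge25^{-M}$. An experiment then takes at most $25^M$ attempts in expectation, each with at most $M$ queries. To bound the cost after a failure as well, we allow each experiment at most $\lceil25^M\log(12JN)\rceil$ attempts and abort otherwise. We also increase $k$ by one, which doubles $M$ and ensures $r_k\le1/(12JN)$. The probability of aborting plus the simulation error is then still at most $1/(6JN)$ per experiment, so the analysis above stands. The total number of queries is $\Oh(JN\cdot M25^M\log(2JN))$ with $M\le2+4\log(2JN)/\log(1/b)$. This is $\Oh((JN)^{1+\alpha})$ when $b$ is small enough in terms of $\alpha$. Each attempt takes polynomial time.
\end{proof}

\end{document}
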